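\documentclass[journal]{IEEEtran}

\usepackage[noadjust]{cite}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{mydef}{Definition}
\newtheorem{mylem}{Lemma}
\newtheorem{mythe}{Theorem}
\newtheorem{myrem}{Remark}
\newtheorem{myass}{Assumption}

\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\al}{\alpha}
\newcommand{\ga}{\gamma}
\newcommand{\tB}{\tilde{B}}

\begin{document}
\title{Short Proofs of Two Theorems on Network Identifiability from Intrinsic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns stable, linear, time-invariant networks in which each measured state is driven by its own independent noise source. Hayden, Yuan and Gon\c{c}alves showed that, among such networks with minimum-phase transfer matrix, the output spectral density determines the network up to the signs of the inputs. Without the phase condition, they characterised equality of spectral densities by an Algebraic Riccati Equation (ARE), for globally-minimal realizations in a certain normal form. Each of their proofs rests on a long induction.

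We derive both theorems, without induction, from one observation: the quotient of the two transfer matrices tends to a signed identity matrix at infinite frequency. The first theorem follows from Liouville's theorem and needs no minimality assumption. The second, with one misprint corrected, follows by taking a limit in a Lyapunov equation.
\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{hen} a network of dynamical systems cannot be perturbed experimentally, its spontaneous fluctuations may be the only evidence of how it is connected. For Linear, Time-Invariant (LTI) systems, the second-order content of this evidence is the output spectral density, and one would like to know which networks share it. We begin by reviewing what is known.

Gon\c{c}alves and Warnick \cite{GW} described a network by two transfer matrices: $Q$ for the links between measured states and $P$ for the action of the inputs. They showed that the input-output map determines both if $P$ is square, diagonal and invertible. When the inputs are unobserved noise, the input-output map is itself ambiguous. This ambiguity is described by the theory of spectral factorization \cite{youla, anderson, glover}.

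Hayden, Yuan and Gon\c{c}alves \cite{HYG} combined these subjects in two theorems on stable, globally-minimal systems with such a $P$. By \cite[Theorem 2]{HYG}, the spectral density identifies a minimum-phase network up to the signs of its inputs. In \cite[Theorem 3]{HYG} the phase condition is dropped and equality of spectral densities is expressed through an Algebraic Riccati Equation (ARE). Both proofs are short if every input enters its measured state immediately. The difficulty is that an input may first pass through latent states, so that the entries of $P$ decay at different rates. This case is handled in Appendices B and C of \cite{HYG} by two inductions over powers of the latent-state matrix, in two different normal forms. We know of no other proof of either theorem in this generality.

Evaluation at infinite frequency is an established tool when the noise model is invertible there. Weerts, Van den Hof and Dankers \cite[Proposition 1]{weerts} use it for discrete-time networks with monic noise models. Wakhloo and Mizera \cite{wakhloo} treat a model of spiking neurons whose spectral factors are bounded with bounded inverses. They show that the quotient of two factors is a constant unitary matrix, and then that it is diagonal. Our proof of the first theorem has the same outline. Here, however, $P$ vanishes at infinity to unknown and unequal orders, and a further step is needed.

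The purpose of this paper is to supply that step. We multiply each diagonal entry of a matrix by the corresponding entry of its inverse, which cancels $P$ exactly. Such products are Bristol's relative gains \cite{bristol}, whose invariance under diagonal scaling is well known. There are two consequences. First, \cite[Theorem 2]{HYG} follows in a few lines, with no normal form and no minimality assumption. Second, \cite[Theorem 3]{HYG} follows from one further limit, which also shows that the orthogonal matrix in its statement can be taken to be a signed identity.

Section \ref{sec:pre} fixes the setting and Section \ref{sec:main} proves both theorems. An example in Section \ref{sec:eg} confirms the correction of a misprint in \cite{HYG}, and Section \ref{sec:conc} concludes. The second proof starts, as in \cite{HYG}, from a classical lemma of Glover and Willems; for completeness this is proved in the Appendix.

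\subsection*{Notation}
We write $A(i,j)$ for an entry and $A(i,:)$ for a row of $A$, $e_i$ for a coordinate vector and $\times$ for a block whose value is irrelevant. Blocks may be empty. Transfer matrices are real and rational, and $G^*(s) := G(-s)^T$, which is the conjugate transpose on the imaginary axis. A \emph{signed identity} is a diagonal matrix with diagonal entries $\pm1$. When two systems are compared, primes mark the quantities of the second. Numbered items of \cite{HYG} refer to its arXiv version.

\section{Preliminaries} \label{sec:pre}

\subsection{Spectral Factorization}

Let $G(s) = C(sI-A)^{-1}B + D$ be the transfer matrix of
\begin{equation*}
\dot{x} = Ax + Bu, \qquad y = Cx + Du
\end{equation*}
where $x(t) \in \RR^n$ and $y(t) \in \RR^p$. Our assumptions are those of \cite{HYG}, with the same numbering.

\begin{myass} \label{a:stab}
Every eigenvalue of $A$ has negative real part.
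\end{myass}
\begin{myass} \label{a:noise}
The input is white noise of identity covariance, so that the output spectral density is $\Phi = GG^*$.
\end{myass}
\begin{myass} \label{a:min}
The system is \emph{globally minimal}: no $\bar{G}$ with $\bar{G}\bar{G}^* = \Phi$ has McMillan degree less than $n$.
\end{myass}

The following lemma involves no network structure and is needed only for the second theorem.

\begin{mylem}[\cite{glover}] \label{lem:gw}
Two systems with $D = D' = 0$ under Assumptions \ref{a:stab}--\ref{a:min} have $\Phi = \Phi'$ if and only if there are an invertible $T$ and a symmetric $S$ such that, with $\tB := TB'$:
\begin{subequations} \label{gw}
\begin{gather}
A' = T^{-1}AT, \qquad C' = CT, \qquad CS = 0 \label{gw1}\\
AS + SA^T = \tB\tB^T - BB^T \label{lyap}
\end{gather}
\end{subequations}
\end{mylem}

\subsection{Structure in LTI Systems}

\begin{myass} \label{a:C}
The output consists of the first $p$ states: $C = \mat{I & 0}$ and $D = 0$.
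\end{myass}

\noindent The other $l = n-p$ states are \emph{latent}. Partition $A$ and $B$ accordingly into blocks $A_{ij}$ and $B_i$, and put:
\begin{equation*}
L := \mat{I & A_{12}(sI-A_{22})^{-1}}, \quad W := L\mat{A_{11}\\A_{21}}, \quad V := LB
\end{equation*}
Direct multiplication gives:
\begin{equation} \label{elim}
L(sI-A) = (sI-W)C
\end{equation}
and hence $(sI-W)G = V$.

\begin{mydef}[Dynamical Structure Function \cite{GW}]
Let $W_D$ be the diagonal part of $W$. The Dynamical Structure Function (DSF) of the system is the pair:
\begin{equation*}
Q := (sI-W_D)^{-1}(W-W_D), \qquad P := (sI-W_D)^{-1}V
\end{equation*}
\end{mydef}

\noindent Since $W$ is proper, we have:
\begin{equation} \label{dsf}
G = (I-Q)^{-1}P, \qquad Q(\infty) = 0, \qquad Q(i,i) = 0
\end{equation}

\begin{myass} \label{a:P}
Each measured state has its own input: $P$, or equivalently $V$, is $p \times p$, diagonal and invertible as a rational matrix.
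\end{myass}

\noindent Under this assumption, let $d_i \geq 0$ be the relative degree of $V(i,i)$ and $m_i \neq 0$ its leading coefficient, so that $s^{d_i}V(i,i) \to m_i$ as $s \to \infty$. With $c_{i,k} := A_{12}(i,:)A_{22}^k$, the rows of $L$ expand at infinity as:
\begin{equation} \label{Lrow}
L(i,:) = \mat{e_i^T & \sum_{k\geq0} c_{i,k}s^{-k-1}}
\end{equation}

\subsection{A Realization for Diagonal $P$}

The second theorem is stated in the coordinates of \cite[Definition 6]{HYG}.

\begin{mydef}[P-Diagonal Form 2]
A system under Assumptions \ref{a:C} and \ref{a:P} is in P-diagonal form 2 if the matrix $\left[\begin{smallmatrix} A_{12} & B_1 \\ A_{22} & B_2 \end{smallmatrix}\right]$ equals:
\begin{equation} \label{form}
\left[ \begin{array}{cccc|ccc}
0 & 0 & I & 0 & 0 & 0 & 0\\
0 & \ga_{22} & 0 & 0 & 0 & 0 & 0\\
\times & \times & \times & \ga_{34} & 0 & 0 & B_{22}\\
\hline
\times & \times & \times & \al_{14} & I & 0 & 0\\
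\times & \times & \times & \al_{24} & 0 & I & 0\\
\al_{31} & 0 & \times & \al_{34} & 0 & 0 & 0\\
\times & \times & \times & \al_{44} & 0 & 0 & 0
\end{array} \right]
\end{equation}
Outputs and inputs are grouped in blocks of sizes $p_1, p_2, p_3$, and latent states in blocks of sizes $p_1, p_2, p_1$ and $l_2 := l-2p_1-p_2$. The blocks $\ga_{22}$, $B_{22}$ and $\al_{31}$ are diagonal, and the first two are invertible. Write $\al_{ij}^{(k)}$ for the blocks of $A_{22}^k$. For each $i \leq p_1$ it is required that there is a least $k_i \geq 1$ with $\al_{31}^{(k_i)}(i,:) \neq 0$, and that $\al_{34}^{(k_i)}(i,:) = 0$.
\end{mydef}

We use the last requirement only through the following property of vectors $z \in \RR^l$:
\begin{equation} \label{null}
\begin{gathered}
c_{i,k}z = 0 \ \text{ for all } i \text{ and all } 0 \leq k < d_i \\
\Longrightarrow \quad \text{the first three blocks of } z \text{ vanish}
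\end{gathered}
\end{equation}
Indeed, $d_i \geq 1$ for $i \leq p_1+p_2$, and the corresponding rows $c_{i,0}$ of $A_{12}$ force the second and third blocks to vanish. For $i \leq p_1$, the coefficient of $s^{-k-1}$ in $V(i,:)$ is $c_{i,k}B_2$, whose first block is $\al_{31}^{(k)}(i,:)$. As $V$ is diagonal, this gives $d_i = k_i+1$ and $c_{i,k_i} = \mat{m_ie_i^T & \times & \times & 0}$. So the first block of $z$ vanishes too.

\section{Main Results} \label{sec:main}

By \eqref{dsf} and Assumption \ref{a:P}, $G$ is invertible as a rational matrix. Both theorems come from the following lemma on the quotient:
\begin{equation*}
\Theta := G^{-1}G'
\end{equation*}

\begin{mylem} \label{lem:sign}
Let two systems under Assumptions \ref{a:C} and \ref{a:P} satisfy $GG^* = G'G'^*$. Then $\Theta^{-1} = \Theta^*$, $\Theta$ has no pole on the imaginary axis or at infinity, and $J := \Theta(\infty)$ is a signed identity. If $\Theta$ is constant, then $Q' = Q$ and $P' = PJ$.
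\end{mylem}

\begin{IEEEproof}
The hypothesis reads $\Theta\Theta^* = I$. So $\Theta$ is unitary, hence bounded, on the imaginary axis. It therefore has no pole there or at infinity, and $J$ is real and orthogonal. By \eqref{dsf}:
\begin{equation*}
M := (I-Q)(I-Q')^{-1} = P\Theta P'^{-1}, \quad M^{-1} = P'\Theta^*P^{-1}
\end{equation*}
Multiply corresponding diagonal entries. Since $P$ and $P'$ are diagonal, they cancel:
\begin{equation} \label{rga}
M(i,i) \cdot (M^{-1})(i,i) = \Theta(i,i) \cdot \Theta^*(i,i)
\end{equation}
As $M(\infty) = I$, letting $s \to \infty$ gives $1 = J(i,i)^2$. The rows of $J$ have unit length, so $J$ is a signed identity.

If $\Theta$ is constant, then $M = PJP'^{-1}$ is diagonal. The diagonal entries of $I-Q = M(I-Q')$ then give $M = I$, that is, $Q' = Q$ and $P' = PJ$.
\end{IEEEproof}

\subsection{Minimum-Phase $G$}

\begin{myass} \label{a:mp}
The system is \emph{minimum phase}: $G(s)$ has full rank whenever $\mathrm{Re}(s) > 0$.
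\end{myass}

\noindent Zeros on the imaginary axis are allowed. The following is \cite[Theorem 2]{HYG} with Assumption \ref{a:min} removed.

\begin{mythe} \label{th:mp}
For two systems under Assumptions \ref{a:stab}, \ref{a:noise} and \ref{a:C}--\ref{a:mp}, we have $\Phi = \Phi'$ if and only if $G' = GJ$ for some signed identity $J$. The latter equation holds if and only if $Q' = Q$ and $P' = PJ$.
\end{mythe}

\begin{IEEEproof}
Let $\Phi = \Phi'$. By Assumptions \ref{a:stab} and \ref{a:mp}, neither $\Theta = G^{-1}G'$ nor $\Theta^* = G'^{-1}G$ has a pole in the open right half-plane. So $\Theta$ has no pole in either open half-plane, and by Lemma \ref{lem:sign} it has none on the axis or at infinity. Hence $\Theta$ is constant, and Lemma \ref{lem:sign} gives $G' = GJ$, $Q' = Q$ and $P' = PJ$. Conversely, $Q' = Q$ and $P' = PJ$ imply $G' = GJ$ by \eqref{dsf}, and this implies $\Phi = \Phi'$.
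\end{IEEEproof}

\noindent The proof that $\Theta$ is constant is the classical uniqueness argument for spectral factors \cite{youla}. The comparison of diagonals that ends the proof of Lemma \ref{lem:sign} is also used in \cite{HYG}. It is \eqref{rga} that replaces Appendix B of \cite{HYG}.

\subsection{Non-Minimum-Phase $G$}

Without Assumption \ref{a:mp}, the quotient $\Theta$ need not be constant. Its value at infinity still constrains the matrix $S$ of Lemma \ref{lem:gw}.

\begin{mylem} \label{lem:lim}
Let two systems under Assumptions \ref{a:stab}--\ref{a:P} have $\Phi = \Phi'$. Take $S$ and $\tB$ from Lemma \ref{lem:gw} and $J$ from Lemma \ref{lem:sign}. Then:
\begin{equation} \label{lim}
\lim_{s\to\infty} sV^{-1}LS = (\tB J - B)^T
\end{equation}
\end{mylem}

\begin{IEEEproof}
By \eqref{gw1}, $CS = 0$ and $G' = C(sI-A)^{-1}\tB$. Hence \eqref{elim} gives $LAS = sLS$ and $L\tB = (sI-W)G' = V\Theta$. Multiplying \eqref{lyap} on the left by $V^{-1}L$ therefore yields:
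\begin{equation*}
V^{-1}LS(sI + A^T) = \Theta\tB^T - B^T
\end{equation*}
Multiply on the right by $s(sI+A^T)^{-1}$ and let $s \to \infty$.
\end{IEEEproof}

The following is \cite[Theorem 3]{HYG}, with $X$ written for $s_{22}$ and the last sentence added. In \eqref{t3}, the factor $B_{22}^{-1}$ is misprinted as $B_{22}$ in \cite{HYG}; see Section \ref{sec:eg}.

\begin{mythe} \label{th:are}
Consider two systems in P-diagonal form 2 under Assumptions \ref{a:stab}--\ref{a:P}. From the blocks of the first, define:
\begin{equation*}
\bar{a} := \al_{44}^T, \qquad \bar{b} := \mat{\ga_{34}^TB_{22}^{-1} & \al_{14}^T & \al_{24}^T & \al_{34}^T}
\end{equation*}
Then $\Phi = \Phi'$ if and only if there are a symmetric $X \in \RR^{l_2 \times l_2}$, an invertible $T = \left[\begin{smallmatrix} I & 0 \\ T_1 & T_2 \end{smallmatrix}\right]$, an orthogonal $t_1$ of size $p_1+p_2$ and a signed identity $J_3$ of size $p_3$ such that:
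\begin{equation} \label{are}
X\bar{a} + \bar{a}^TX - X\bar{b}\bar{b}^TX = 0, \qquad \al_{34}X = 0
\end{equation}
and
\begin{subequations} \label{tall}
\begin{align}
A' &= T^{-1}AT \label{t1}\\
B_{22}' &= B_{22}J_3 \label{t2}\\
T_1B_1 &= \mat{0 & 0 \\ 0 & 0 \\ 0 & X\ga_{34}^TB_{22}^{-1}} \label{t3}\\
T_2B_2 &= \mat{t_1 & 0 \\ 0 & 0 \\ X\mat{\al_{14}^T & \al_{24}^T}t_1 & 0} \label{t4}
\end{align}
\end{subequations}
Moreover, $t_1$ can then be taken to be a signed identity.
\end{mythe}

\begin{IEEEproof}
Separate the last $l_2$ states from all the others, so that $A = \left[\begin{smallmatrix} \times & F \\ \times & \al_{44} \end{smallmatrix}\right]$ and $B = \left[\begin{smallmatrix} E \\ 0 \end{smallmatrix}\right]$. From \eqref{form}:
\begin{equation} \label{FE}
\left[\begin{array}{c|c} F & E \end{array}\right] =
\left[\begin{array}{c|ccc}
0 & 0 & 0 & 0\\
\ga_{34} & 0 & 0 & B_{22}\\
\al_{14} & I & 0 & 0\\
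\al_{24} & 0 & I & 0\\
\al_{34} & 0 & 0 & 0
\end{array}\right]
\end{equation}
The stated shape of $T$ is equivalent to $C' = CT$.

\emph{The shape of $S$ and $\tB$.} Let $\Phi = \Phi'$ and take $T$ and $S$ from Lemma \ref{lem:gw}. As $S$ is symmetric and $CS = 0$, we have $S = \diag(0,S_2)$ with $S_2 \in \RR^{l \times l}$. The limit \eqref{lim} is finite, so $L(i,:)S = O(s^{-d_i-1})$. By \eqref{Lrow} this means that $c_{i,k}S_2 = 0$ for $k < d_i$. By \eqref{null} and symmetry, $S$ vanishes outside its last $l_2$ rows and columns. The first $n-l_2$ columns on the left of \eqref{lim} are then zero, and hence so are the first $n-l_2$ rows of $\tB J - B$. Thus:
\begin{equation} \label{shape}
S = \mat{0 & 0 \\ 0 & X}, \qquad TB' = \mat{E \\ H}U
\end{equation}
for some symmetric $X$ and some $H$, with $U = J$.

\emph{Substitution.} Now suppose only that \eqref{shape} holds with $U$ orthogonal. Then \eqref{lyap} is equivalent to:
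\begin{equation*}
FX = EH^T, \qquad \al_{44}X + X\al_{44}^T = HH^T
\end{equation*}
By \eqref{FE}, the first equation says that $\al_{34}X = 0$ and:
\begin{equation} \label{H}
H = X\mat{\al_{14}^T & \al_{24}^T & \ga_{34}^TB_{22}^{-1}}
\end{equation}
In that case $HH^T = X\bar{b}\bar{b}^TX$. So \eqref{lyap} is equivalent to \eqref{are} together with \eqref{H}.

Next, for $U = \diag(t_1,J_3)$ and $H$ as in \eqref{H}, the second equation of \eqref{shape} is \eqref{t2}--\eqref{t4} written as one. Its first $p$ rows read $B_1' = B_1U$, which is \eqref{t2}. Given this, $p_3' = p_3$ and so $B_2' = B_2$, and the other rows read:
\begin{equation*}
T_1B_1U + T_2B_2 = \mat{I & 0 \\ 0 & 0 \\ X\mat{\al_{14}^T & \al_{24}^T} & X\ga_{34}^TB_{22}^{-1}}U
\end{equation*}
The first term occupies only the last $p_3$ columns and the second only the first $p_1+p_2$, so this is \eqref{t3} and \eqref{t4}.

\emph{Conclusion.} If $\Phi = \Phi'$, the two steps give \eqref{are} and \eqref{tall} with $\diag(t_1,J_3) = J$. Conversely, given \eqref{are} and \eqref{tall}, put $S = \diag(0,X)$. The second step shows that \eqref{gw} holds, so $\Phi = \Phi'$ by Lemma \ref{lem:gw}.
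\end{IEEEproof}

\begin{myrem}
The bound of \cite{HYG} on the number of networks follows at once. Fix a first system as in Theorem \ref{th:are}. The derivation of \eqref{are}, \eqref{shape} and \eqref{H} did not use the normal form of the second system. So every system under Assumptions \ref{a:stab}--\ref{a:P} with spectral density $\Phi$ has $G' = C(sI-A)^{-1}\left[\begin{smallmatrix} E \\ H \end{smallmatrix}\right]J$, where $H$ is determined by a solution $X$ of \eqref{are}. Two such systems with the same $X$ have a constant quotient. By Lemma \ref{lem:sign}, each solution of \eqref{are} therefore accounts for at most one DSF, up to the signs of the inputs.
\end{myrem}

\begin{myrem}
The normal form is not needed to obtain a Riccati equation. In the setting of Lemma \ref{lem:lim}, let $K$ have rows $K(i,:) = m_i^{-1}\mat{0 & c_{i,d_i}}$. By \eqref{Lrow}, the limit in \eqref{lim} equals $KS$. Hence $\tB J = B + SK^T$, and \eqref{lyap} becomes:
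\begin{equation*}
(A-BK)S + S(A-BK)^T = SK^TKS
\end{equation*}
The connection between such equations and the zero dynamics of spectral factors is classical; see Lindquist, Michaletzky and Picci \cite{LMP}.
\end{myrem}

\section{Example} \label{sec:eg}

Take the example of \cite[Section II-D]{HYG}, with its inputs scaled by $\beta > 0$:
\begin{equation*}
A = \mat{-1 & 0 & 4 \\ 0 & -2 & 5 \\ -6 & 0 & -3}, \qquad B = \beta\mat{1 & 0 \\ 0 & 1 \\ 0 & 0}
\end{equation*}
Here $p = p_3 = 2$, $l_2 = 1$ and $B_{22} = \beta I$. The system is stable and:
\begin{equation*}
\det G = \frac{\beta^2(s+3)}{(s+2)(s^2+4s+27)}
\end{equation*}
So $\det\Phi$ has six poles, and the system is globally minimal. The ARE is $-6X - 41X^2/\beta^2 = 0$, with roots $0$ and $-6\beta^2/41$. The second root satisfies \eqref{tall} with:
\begin{equation*}
T_1 = -\tfrac{6}{41}\mat{4 & 5}, \quad T_2 = 1, \quad A' = T^{-1}AT, \quad B' = B
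\end{equation*}
Then \eqref{gw} holds, which gives $\Phi' = \Phi$ without any appeal to minimality (see the Appendix). The second system thus also meets the hypotheses of Theorem \ref{th:are}. For $\beta = 1$ it is the non-minimum-phase network computed in \cite[Section IV-A]{HYG}.

Since $(C,A)$ is observable, no other $T$ satisfies $CT = C$ and \eqref{t1}. With $B_{22}$ in place of $B_{22}^{-1}$, \eqref{t3} would require $X = -6/41$, which solves the ARE only if $\beta = 1$. The inverse is therefore necessary. It is also what equation (16c) of \cite{HYG} gives.

\section{Discussion and Conclusions} \label{sec:conc}

Both theorems of \cite{HYG} have been reduced to the identity \eqref{rga}, in which the noise filters cancel whatever their relative degrees. For stable, minimum-phase networks with diagonal, invertible $P$, the argument uses only the three properties \eqref{dsf}, so uniqueness holds even among realizations of different or non-minimal order. For globally-minimal networks of arbitrary phase, the limit \eqref{lim} replaces Appendix C of \cite{HYG}. Its finiteness confines $S$ to the last $l_2$ states, and its value determines the input matrix of the second system.

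As in \cite{HYG}, Theorem \ref{th:are} compares two given networks with diagonal $P$. It does not assert that every solution of \eqref{are} arises from such a network.

\appendices

\section{Proof of Lemma \ref{lem:gw}}

The argument is standard \cite{anderson, glover}; the reflected system below is the backward model of stochastic realization theory \cite{LP}.

\begin{IEEEproof}
For symmetric $S$, put $Z_S := C(sI-A)^{-1}SC^T$. Writing $AS + SA^T = -(sI-A)S - S(-sI-A^T)$ gives:
\begin{equation} \label{Z}
C(sI-A)^{-1}(AS+SA^T)(-sI-A^T)^{-1}C^T = -Z_S - Z_S^*
\end{equation}
If \eqref{gw} holds, then the left side is $\Phi' - \Phi$ and $Z_S = 0$, so $\Phi' = \Phi$.

For the converse, note that $(A,B,C)$ is minimal by Assumption \ref{a:min}, so the solution $R$ of $AR + RA^T = -BB^T$ is positive definite. By \eqref{Z}, $\Phi = Z_R + Z_R^*$. Thus $Z_R$ is the stable, strictly proper part of $\Phi$ and depends on $\Phi$ alone.

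The system $(\bar{A},\bar{B},\bar{C}) := (-A^T, R^{-1}B, CR)$ satisfies $\bar{A}R^{-1} + R^{-1}\bar{A}^T = \bar{B}\bar{B}^T$ and $\bar{C}(sI-\bar{A})^{-1}R^{-1}\bar{C}^T = -Z_R^*$. Applying \eqref{Z} to it with $S = R^{-1}$ shows that its transfer matrix $\bar{G}$ satisfies $\bar{G}\bar{G}^* = \Phi$. By Assumption \ref{a:min}, $\bar{G}$ has degree $n$. (If that assumption is imposed only among stable factors, reflect a minimal realization of $\bar{G}$ once more.) So $(\bar{C},\bar{A})$ is observable, that is, $(A,RC^T)$ is controllable.

If $\Phi = \Phi'$, then $(A,RC^T,C)$ and $(A',R'C'^T,C')$ are therefore minimal realizations of the same function. Minimal realizations are similar, so some invertible $T$ satisfies $A' = T^{-1}AT$, $C' = CT$ and $RC^T = TR'C'^T$. Then $S := R - TR'T^T$ satisfies \eqref{gw}.
\end{IEEEproof}

\end{document}
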